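# Two-sided bounds on the iteration count of inexact and relaxed GMRES for general nonsingular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraud, Gratton, and Langou [*SIAM J. Sci. Comput.*, 29 (2007), pp. 710–728] proved that GMRES with suitably controlled errors in the matrix-vector products reaches a prescribed backward error within $n$ steps. We ask how many steps it really takes. Let $A$ be any complex matrix of order $n$ with norm one and condition number $\kappa<\infty$, and let $0<\delta\le 1/(8\sqrt n\,\kappa)$. We define a number $K(A,\delta)$ from Green's functions and the singular values of the matrices $A-zI$. If the errors are at most $\delta/n$, then for every right-hand side GMRES reaches backward error $3\delta$ in fewer than $2K$ steps. If the right-hand side is random and the errors are complex Gaussian vectors of norm about $\sqrt n\,\delta$, then with probability at least $1-\alpha-e^{-n}$ it needs at least $\theta K-1$ steps to reach backward error $3\sqrt n\,\delta$, where $\theta=1-O(\log(2n\kappa/\alpha)/\log(1/\delta))$. The constants 2 and 1 cannot be improved, and nothing is assumed about normality or diagonalizability. About half of the lower bound holds, in the worst case over unitary similarities and complex errors, for every deterministic method that uses only inexact products with the matrix. We also bound the worst-case iteration count of relaxed GMRES from both sides by values of $K$.

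**Key words.** GMRES, inexact matrix-vector products, relaxed GMRES, backward error, nonnormal matrices, potential theory

**AMS subject classifications.** 65F10, 65Y20, 31A15, 60B20

## 1. Introduction

Let $A$ be a nonsingular complex $n\times n$ matrix, and suppose that GMRES [25] is applied to $Ax=b$ with approximate matrix-vector products. This is the normal situation when the product involves a fast multipole expansion or an inner iterative solve. An iterate is then naturally judged by one of the backward errors

$$
\eta_{A,b}(x)=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|},\qquad \eta_b(x)=\frac{\|b-Ax\|}{\|b\|}. \tag{1.1}
$$

Bouras and Frayssé [3] observed that the errors in the products may grow as the residual decreases. The resulting gap between the true and computed residuals was analyzed in [29, 31]. Giraud, Gratton, and Langou [17] then gave relaxation strategies that provably bring either backward error below a prescribed level. Their proof rests on the happy breakdown that must occur by step $n$, so it gives no bound on the number of steps other than $n$.

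Counting the steps is difficult even with exact products. The eigenvalues do not determine the convergence curve [18]. The bounds based on eigenvector conditioning, on the field of values, and on pseudospectra [30] can each be large overestimates [15]. Upper bounds for perturbed matrices are given in [2, 4, 28], and random perturbations are used in [27] to obtain upper bounds through eigenvector conditioning. Sharp results exist for special families, such as sequences of Hermitian matrices [1] and shifted Ginibre matrices [6]. Recent work also gives backward error rates and matrix-vector complexities over whole classes of matrices [5, 10, 11]. There a lower bound is obtained by choosing a hard member of the class. We are not aware of an earlier formula that bounds the iteration count from both sides, within a constant factor, for each individual nonnormal matrix.

We show that such a formula exists in the backward error setting, if one accepts polynomial factors in the tolerances, as is customary in that setting. For $0<\delta<1$ put

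$$
u(z)=u_{A,\delta}(z)=\tfrac12\log\det\big((A-zI)^*(A-zI)+\delta^2I\big),\qquad \nu=\frac1{2\pi}\Delta u . \tag{1.2}
$$

The measure $\nu$ is positive and has mass $n$. It is a smoothed eigenvalue distribution, known up to normalization as the regularized Brown measure [20]. Call a compact nonpolar set $\Sigma\subset\mathbb C$ *admissible* if the origin lies in the unbounded component $\Omega$ of its complement. Let $g_\Sigma(z,\zeta)$ be the Green's function of $\Omega\cup\{\infty\}$. We define

$$
K(A,\delta)=\inf_{\Sigma\ \text{admissible}}\ \frac{\log(1/\delta)+\int_\Omega g_\Sigma(0,\zeta)\,d\nu(\zeta)}{g_\Sigma(0,\infty)} . \tag{1.3}
$$

This has the form of the classical estimate for a normal matrix with a cluster of eigenvalues and some outliers [1, 13]. The denominator is the convergence rate associated with the cluster $\Sigma$, and the integral charges for the mass left outside. The set $\Sigma$ need not contain the spectrum or a pseudospectrum. Nonnormality enters only through $\nu$.

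Let $\|A\|=1$, $\kappa=\|A^{-1}\|$, and $8\sqrt n\,\kappa\delta\le1$. Our main result, Theorem 3, has two parts.

* For every right-hand side and all errors of size at most $\delta/n$, fewer than $2K(A,\delta)$ steps give backward error $3\delta$.
* For a random right-hand side and complex Gaussian errors of size about $\sqrt n\,\delta$, with probability at least $1-\alpha-e^{-n}$, at least $\theta K(A,\delta)-1$ steps are needed for backward error $3\sqrt n\,\delta$. Here $\theta\to1$ when $\log(2n\kappa/\alpha)/\log(1/\delta)\to0$.

The two error levels differ by a factor $n^{3/2}$. Remark 1 shows that this difference is immaterial for most tolerances when $\log(1/\delta)$ is large compared with $\log^2 n$.

The proofs draw on several existing ideas. Passing from polynomials of degree $k$ to polynomials of degree $n-k-1$ corresponds to the duality between constrained and weighted energy problems [12]. Measuring a resolvent through all of its singular values is the theme of Nevanlinna's work [22]. The use of $L^2$ extension to replace a subharmonic function by holomorphic ones goes back to Demailly [9]. Our Gaussian computation uses the partial Schur decomposition, as in [14, 16].

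Section 2 treats errors of bounded size. We collect known facts in section 2.1, study $K$ in section 2.2, prove the main bounds in section 2.3, and give examples in section 2.4. Section 3 deals with relaxed GMRES, section 4 extends the lower bound to other methods, and section 5 lists what remains open.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. Area measure is $d^2z$. A standard complex Gaussian vector or matrix has independent circularly symmetric Gaussian entries of variance one. We always take $x_0=0$ and $\|b\|=1$.

## 2. GMRES with inexact products

### 2.1. Background and existing results

At step $j$ the inexact Arnoldi process orthogonalizes $(A+E_j)v_j$ in place of $Av_j$. All other operations are exact. As observed in [17, 31], the first $k$ steps coincide with those of exact GMRES for the matrix

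$$
\widetilde A_k=A+\sum_{j\le k}E_jv_jv_j^*,\qquad \|\widetilde A_k-A\|_*\le\sum_{j\le k}\|E_j\|. \tag{2.1}
$$

For a matrix $B$ define

$$
\rho_k(B,b)=\min\{\|p(B)b\|:\ \deg p\le k,\ p(0)=1\}.
$$

The computed residual $\tilde r_k=b-\widetilde A_kx_k$ has norm $\rho_k(\widetilde A_k,b)$, and

$$
b-Ax_k=\tilde r_k+(\widetilde A_k-A)x_k . \tag{2.2}
$$

A breakdown occurs by step $n$. If $\widetilde A_k$ is nonsingular at that step, then $\tilde r_k=0$. After a breakdown we keep all quantities constant.

We speak of *Gaussian errors of level* $\delta$ when the vectors $E_jv_j/\delta$ are standard complex Gaussian, independent of one another and of $b$. The run then has the same law as exact GMRES for $A+\delta G$, where $G$ is a standard complex Gaussian matrix independent of $b$. Indeed, in the latter process $v_j$ is determined by $b,Gv_1,\dots,Gv_{j-1}$ and is orthogonal to $v_1,\dots,v_{j-1}$. Conditionally on these data, $Gv_j$ is therefore a standard Gaussian vector.

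The bound for real Gaussian matrices in [8] gives $\mathbb E\|G\|\le2\sqrt{2n}$, and Gaussian concentration then gives

$$
\mathbb P(\|G\|>4\sqrt n)\le e^{-n}. \tag{2.3}
$$

We use the extended maximum principle, the continuity principle, and the Riesz decomposition as presented in [24]. We also need two deeper results.

**Weighted equilibrium** [26, Theorem I.1.3]. *Let $Q$ be real and continuous on $\mathbb C$, with $Q(z)-\log|z|\to\infty$ as $z\to\infty$. There are a probability measure $\mu$ with compact nonpolar support $S$ and a constant $F$ such that $F+\int\log|z-\zeta|\,d\mu(\zeta)$ is at most $Q(z)$ outside a polar set and at least $Q(z)$ on $S$.*

**$L^2$ extension** (the Ohsawa–Takegoshi theorem in the form of [23], with the constant of [19]). *Let $\varphi$ be subharmonic on $\mathbb C$ with $\varphi(0)>-\infty$, and let $0<a\le1$. There is an entire function $f$ such that*

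$$
f(0)=e^{\varphi(0)},\qquad \int_{\mathbb C}\frac{|f|^2e^{-2\varphi}}{(1+|z|^2)^{1+a}}\,d^2z\le\frac\pi a . \tag{2.4}
$$

### 2.2. The number $K$

From now on we assume

$$
\|A\|\le1,\qquad \|A^{-1}\|\le\kappa,\qquad 0<\delta\le\frac1{8\sqrt n\,\kappa}. \tag{2.5}
$$

We write $L=\log(1/\delta)$, $K=K(A,\delta)$, and $T_\Sigma$ for the integral in (1.3). Note that $\kappa\ge1$ and $L>2$.

By the Cauchy–Binet formula, $e^{2u}$ is a sum of squared moduli of polynomials. Hence $u$ is subharmonic. It is also smooth, it satisfies $u\ge-nL$, and $u(z)=n\log|z|+o(1)$ at infinity. Since $n\delta^2\kappa^2\le1/64$, we have

$$
\log|\det A|\le u(0)\le\log|\det A|+\tfrac1{128}. \tag{2.6}
$$

For $0<t\le n$, let $\mathcal F_t$ be the set of subharmonic functions $\varphi$ on $\mathbb C$ such that $\varphi(0)>-\infty$ and

$$
\varphi\le u\ \text{ on }\mathbb C,\qquad \varphi(z)\le(n-t)\log|z|+O(1)\ \text{ as }z\to\infty .
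$$

Put $d(\varphi)=u(0)-\varphi(0)$. The following lemma characterizes $K$ in terms of these functions.

**Lemma 1.** *We have $1/2\le K\le n$, and the following statements hold.*

1. *If $0<t\le n$ and $\varphi\in\mathcal F_t$, then $t\le K\max(1,d(\varphi)/L)$.*
2. *If $0<t<K$, there is $\varphi\in\mathcal F_t$ with $d(\varphi)\le tL/K$.*

*Proof.* We start with statement 1. Let $\Sigma$ be admissible, and let $P(z)=\int_\Omega g_\Sigma(z,\zeta)\,d\nu(\zeta)$. This potential is nonnegative and finite, $P(0)=T_\Sigma$, and $u+P$ is harmonic in $\Omega$. The function

$$
\varphi-u-P+t\,g_\Sigma(\cdot,\infty)
$$

is therefore subharmonic in $\Omega$, and the growth condition on $\varphi$ makes it bounded above. Its upper limit is at most zero at all boundary points outside a polar set. By the extended maximum principle it is nonpositive. Evaluating at the origin gives

$$
t\le\frac{d(\varphi)+T_\Sigma}{g_\Sigma(0,\infty)}\le\max\Big(1,\frac{d(\varphi)}L\Big)\frac{L+T_\Sigma}{g_\Sigma(0,\infty)} .
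$$

Taking the infimum over $\Sigma$ proves statement 1.

The constant function $\min u$ belongs to $\mathcal F_n$, so

$$
n\le K\max\big(1,(u(0)-\min u)/L\big). \tag{2.7}
$$

Since $u(0)-\min u\le n(\delta^2/2+L)$, we obtain $K\ge1/2$. For the closed disk $\Sigma$ of radius $r<1$ about the point $1$, we have

$$
g_\Sigma(0,\infty)=\log\frac1r,\qquad g_\Sigma(0,\zeta)=\log\frac{|\zeta-1+r^2|}{r|\zeta|}\le\log\frac1r+\log\Big(1+\frac1{|\zeta|}\Big).
$$

Letting $r\to0$ gives $K\le n$.

For statement 2, apply the weighted equilibrium theorem to $Q=u/(n-t)$, and set

$$
\varphi(z)=(n-t)\Big(F+\int\log|z-\zeta|\,d\mu(\zeta)\Big).
$$

Then $\varphi\le u$ almost everywhere, hence everywhere by the submean inequality. Thus $\varphi=u$ on $S$, and $\varphi$ is continuous by the continuity principle. It is harmonic off $S$ and belongs to $\mathcal F_t$.

On a bounded component of $\mathbb C\setminus S$, the function $u-\varphi$ is nonnegative, subharmonic, and zero on the boundary, so it vanishes. Consequently, either $d(\varphi)=0$ and we are done, or $S$ is admissible.

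In the second case take $\Sigma=S$. The function $w=\varphi-u+t\,g_S(\cdot,\infty)$ is bounded and superharmonic in $\Omega$, with Riesz measure $\nu|_\Omega$. It tends to zero at all boundary points outside a polar set. By the extended maximum principle, $w\ge0$ and its greatest harmonic minorant is zero. The Riesz decomposition now gives $w=P$. Hence

$$
d(\varphi)=t\,g_S(0,\infty)-T_S\le\frac tK(L+T_S)-T_S\le\frac{tL}K. \qquad\square
$$

Unlike the eigenvalues, the function $u$ is stable under perturbations of small norm or of small rank.

**Lemma 2.** *Let $B$ be an $n\times n$ matrix.*

1. *We have $|u_{B,\delta}-u_{A,\delta}|\le\|B-A\|_*/(2\delta)$ on $\mathbb C$.*
2. *If $B$ also satisfies (2.5) and $B-A$ has rank $r$, then $K(A,\delta)\le(1+3r)K(B,\delta)$.*

*Proof.* 1. Let $M=A-zI+s(B-A)$ with $0\le s\le1$. The derivative of $\frac12\log\det(M^*M+\delta^2I)$ with respect to $s$ is

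$$
\operatorname{Re}\operatorname{tr}\big((M^*M+\delta^2I)^{-1}M^*(B-A)\big).
$$

The claim follows because $\|(M^*M+\delta^2I)^{-1}M^*\|\le\max_{\sigma\ge0}\sigma/(\sigma^2+\delta^2)=1/(2\delta)$.

2. The number $e^{u_{A,\delta}(z)}$ is the product of the singular values of the $2n\times n$ matrix $S_A=\binom{A-zI}{\delta I}$. We have $S_B=(I+X)S_A$, where $X=(S_B-S_A)S_A^\dagger$ has rank at most $r$ and norm at most $2/\delta$. At most $r$ singular values of $I+X$ exceed one. Using also the same argument with $A$ and $B$ exchanged, we get

$$
|u_{B,\delta}-u_{A,\delta}|\le r\log(1+2/\delta)\le\tfrac32rL .
$$

For $t<K(A,\delta)$, take $\varphi$ from Lemma 1(2). Then $\varphi-\frac32rL$ belongs to the class $\mathcal F_t$ of $B$, with $d\le(1+3r)L$. Lemma 1(1) gives $t\le(1+3r)K(B,\delta)$. $\square$

The formula (1.3) contains the usual pseudospectral estimate. Suppose that $u(z)-\log|\det(A-zI)|\le C$ on $\Omega$. Then $C-u+\log|\det(A-zI)|$ is nonnegative and superharmonic there, so it dominates the Green potential of $\nu$. By (2.6) this gives $T_\Sigma\le C$, and therefore

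$$
K\le\frac{L+C}{g_\Sigma(0,\infty)} . \tag{2.8}
$$

One may take $C=1/2$ whenever $\Sigma$ contains the $\sqrt n\,\delta$-pseudospectrum of $A$.

### 2.3. Theoretical results

We begin with the upper bound. A nonzero residual at step $k$ produces a polynomial of degree at most $n-k-1$ that is dominated by a multiple of $e^u$. Lemma 1 then limits its value at the origin.

**Theorem 1 (upper bound for arbitrary errors).** *Assume (2.5). If $\|B-A\|_*\le\delta$, then for every unit vector $b$ and every $k\ge0$,*

$$
\rho_k(B,b)\le3\,\delta^{(k+1)/K-1}. \tag{2.9}
$$

*In particular, $\|\tilde r_k\|$ satisfies this bound whenever $\sum_{j\le k}\|E_j\|\le\delta$.*

*Proof.* We have $\|B\|\le9/8$ and $\|A^{-1}(B-A)\|_*\le1/8$. The moduli of the eigenvalues of $A^{-1}(B-A)$ therefore sum to at most $1/8$, which gives

$$
|\det B|\ge\tfrac78|\det A| .
$$

Let $\rho=\rho_k(B,b)\le1$. We may assume that $k+1>K$ and $\rho>0$, so that $k<n$. Let $w$ be the GMRES residual divided by $\rho$. The optimality conditions give $w^*B^jb=0$ for $1\le j\le k$, and $w^*b=\rho$. With $\chi(z)=\det(zI-B)$, define the polynomial

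$$
q(z)=-w^*B\operatorname{adj}(zI-B)\,b=-\chi(z)\,w^*B(zI-B)^{-1}b .
$$

The expansion of the resolvent at infinity shows that $\deg q\le n-k-1$. Moreover, $q(0)=\rho\,\chi(0)$.

The norm of the adjugate is the product of the $n-1$ largest singular values. By Lemma 2(1),

$$
|q(z)|\le\|B\|\,\delta^{-1}e^{u_{B,\delta}(z)}\le e^{1/2}\|B\|\,\delta^{-1}e^{u(z)} .
$$

Thus $\varphi=\log|q|-L-\log\|B\|-\frac12$ belongs to $\mathcal F_{k+1}$. Since $k+1>K$, Lemma 1(1) forces $d(\varphi)\ge(k+1)L/K$. This says that

$$
\rho\le e^{1/2}\|B\|\,\frac{e^{u(0)}}{|\det B|}\,\delta^{(k+1)/K-1}.
$$

By (2.6), the prefactor is at most $\frac97e^{1/2+1/128}<3$. The last assertion follows from (2.1). $\square$

For the lower bound we reverse this argument. We construct a polynomial $q$ from Lemma 1(2) and interpolate at the eigenvalues of the perturbed matrix. The next lemma shows that the interpolation weights are controlled on average by the same function $u$.

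**Lemma 3.** *Let $B=A+\delta G$, where $G$ is standard complex Gaussian. Let $\chi$ be the characteristic polynomial of $B$, and let $\lambda_1,\dots,\lambda_n$ be its zeros, which are almost surely distinct and nonzero. For every measurable $h\ge0$,*

$$
\mathbb E\sum_{i=1}^n\frac{h(\lambda_i)}{|\chi'(\lambda_i)|^2}\le\frac{en}\pi\int_{\mathbb C}h\,e^{-2u}\,d^2z . \tag{2.10}
$$

*Under (2.5) we also have $\mathbb E|\chi(0)|^2\le\frac{64}{63}|\det A|^2$.*

*Proof.* Both sides of (2.10) scale in the same way when $A$, $\delta$, and $z$ are multiplied by a common positive factor. It is therefore enough to prove it for $\delta=1$ and arbitrary $A$.

A matrix with an eigenpair $(\lambda,x)$, $\|x\|=1$, can be written as

$$
B=U_x\begin{pmatrix}\lambda&w^*\\0&B'\end{pmatrix}U_x^*,
$$

where $U_x$ is unitary with first column $x$. In this basis, moving $x$ by $(0,\xi)$ changes the lower left block by $(\lambda I-B')\xi$ to first order. The other three blocks are free coordinates. The Jacobian of the parametrization is thus $|\det(\lambda I-B')|^2=|\chi'(\lambda)|^2$. Here $x$ ranges over complex projective space, whose volume is $\pi^{n-1}/(n-1)!$, and almost every $B$ is obtained once for each eigenvalue.

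The density of $B$ is

$$
\pi^{-n^2}\exp\big(-\|(A-\lambda I)x\|^2-\|(B-A)(I-xx^*)\|_F^2\big).
$$

The Jacobian cancels the denominator in (2.10), and integration over $w$ and $B'$ contributes $\pi^{n(n-1)}$. Hence

$$
\mathbb E\sum_i\frac{h(\lambda_i)}{|\chi'(\lambda_i)|^2}=\frac1{\pi(n-1)!}\int_{\mathbb C}h(z)\,\mathbb E_x\,e^{-\|(A-zI)x\|^2}\,d^2z,
$$

with $x$ uniform on the unit sphere.

Let $\xi$ now be a standard complex Gaussian vector in $\mathbb C^n$. Its length and direction are independent, and $\mathbb P(\|\xi\|\le1)=\int_0^1s^{n-1}e^{-s}\,ds/(n-1)!\ge1/(e\,n!)$. Therefore

$$
e^{-2u(z)}=\mathbb E\,e^{-\|(A-zI)\xi\|^2}\ge\frac1{e\,n!}\,\mathbb E_x\,e^{-\|(A-zI)x\|^2},
$$

which proves (2.10).

For the last assertion, unitary invariance lets us replace $A$ by the diagonal matrix of its singular values $\sigma_i$. Expand $\det(A+\delta G)$ in principal minors of $G$. Distinct minors are orthogonal, and a minor of order $j$ has second moment $j!$. It follows that

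$$
\frac{\mathbb E|\chi(0)|^2}{|\det A|^2}=\sum_{J\subset\{1,\dots,n\}}|J|!\prod_{i\in J}\frac{\delta^2}{\sigma_i^2}\le\sum_{j\ge0}\big(\delta^2\|A^{-1}\|_F^2\big)^j\le\frac{64}{63}. \qquad\square
$$

In the rest of the paper we set

$$
\Gamma=16\,n^{3/2}\sqrt{\log(2\kappa)} .
$$

**Theorem 2 (lower bound for Gaussian errors).** *Assume (2.5). Let $B=A+\delta G$ with $G$ standard complex Gaussian, and let $b$ be uniform on the unit sphere of $\mathbb C^n$ and independent of $G$. Let $0<\alpha<1$, and let $k\ge0$ satisfy $k+1<K$. With probability at least $1-\alpha-e^{-n}$, we have $\|G\|\le4\sqrt n$ and*

$$
\rho_k(B,b)\ge\frac\alpha\Gamma\,\delta^{(k+1)/K}. \tag{2.11}
$$

*Proof.* We first construct a deterministic polynomial. By Lemma 1(2), there is $\varphi\in\mathcal F_{k+1}$ with $d(\varphi)\le(k+1)L/K$. Apply (2.4) in the variable $\kappa z$, with $a=1/\log(4\kappa^2)<1$. Using (2.6), we obtain an entire function $q$ such that

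$$
q(0)=e^{\varphi(0)}\ge|\det A|\,\delta^{(k+1)/K},\qquad\int_{\mathbb C}\frac{\kappa^2|q|^2e^{-2\varphi}}{(1+\kappa^2|z|^2)^{1+a}}\,d^2z\le\frac\pi a . \tag{2.12}
$$

The growth condition on $\varphi$ makes $|q|^2|z|^{-2(n-k-1)-2-2a}$ integrable near infinity. By Parseval's identity on circles, the Taylor coefficients of $q$ of index at least $n-k-1+a$ vanish. So $q$ is a polynomial of degree at most $n-k-1$.

On the annulus $D=\{1/(2\kappa)\le|z|\le3/2\}$ we have $1+\kappa^2|z|^2\le5\kappa^2|z|^2$ and $(1+\kappa^2|z|^2)^a\le e$. Since $\varphi\le u$, it follows from (2.12) that

$$
\int_D\frac{|q|^2}{|z|^2}\,e^{-2u}\,d^2z\le10\,e\pi\log(2\kappa).
$$

Let $y_i$ be a unit left eigenvector of $B$ for $\lambda_i$, and define

$$
Y=\sum_{\lambda_i\in D}\frac{|q(\lambda_i)|^2}{|\lambda_i\chi'(\lambda_i)|^2},\qquad X=|\chi(0)|\sum_{\lambda_i\in D}\frac{|q(\lambda_i)|}{|\lambda_i\chi'(\lambda_i)|\,|y_i^*b|}.
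$$

Lemma 3 gives $\mathbb EY\le10e^2n\log(2\kappa)$.

For a fixed unit vector $y$ we have $\mathbb E|y^*b|^{-1}\le\sqrt{\pi n}$. To see this, take a standard complex Gaussian vector $\xi$. Then $\sqrt\pi=\mathbb E|y^*\xi|^{-1}=\mathbb E\|\xi\|^{-1}\,\mathbb E|y^*b|^{-1}$, and $\mathbb E\|\xi\|^{-1}\ge n^{-1/2}$ by Jensen's inequality.

Averaging first over $b$, and then using the Cauchy–Schwarz inequality twice, we get

$$
\mathbb EX\le\sqrt\pi\,n\,\big(\mathbb E|\chi(0)|^2\big)^{1/2}(\mathbb EY)^{1/2}\le\Gamma\,|\det A| .
$$

By Markov's inequality and (2.3), with probability at least $1-\alpha-e^{-n}$ we have both $X\le\Gamma|\det A|/\alpha$ and $\|G\|\le4\sqrt n$. On this event $\|B-A\|\le1/(2\kappa)$, so every eigenvalue of $B$ lies in $D$.

Now let $p$ be any polynomial of degree at most $k$ with $p(0)=1$. Since $\deg(pq)\le n-1$, Lagrange interpolation gives

$$
q(0)=-\chi(0)\sum_{i=1}^n\frac{p(\lambda_i)\,q(\lambda_i)}{\lambda_i\,\chi'(\lambda_i)} .
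$$

Also $|p(\lambda_i)|\,|y_i^*b|=|y_i^*p(B)b|\le\|p(B)b\|$. Hence $q(0)\le X\,\|p(B)b\|$, and (2.11) follows from (2.12). $\square$

The bounds (2.9) and (2.11) have the same rate, a factor $\delta^{1/K}$ per step. We now translate them into statements about the backward error for the unperturbed system.

**Theorem 3 (iteration count for $\eta_{A,b}$).** *Assume (2.5) with $\|A\|=1$.*

1. *If $\|E_j\|\le\delta/n$ for all $j$, then for every $b$ there is $k<2K$ such that $\eta_{A,b}(x_k)\le3\delta$.*
2. *Let $\varepsilon\ge\sqrt n\,\delta$ and $0<\alpha<1$, and put*
$$
\theta=\frac{\log\big(\alpha/(16\kappa\Gamma\varepsilon)\big)}{\log(1/\delta)} . \tag{2.13}
$$
*Let $b$ be uniform on the complex unit sphere, and let the errors be Gaussian of level $\delta$. With probability at least $1-\alpha-e^{-n}$, for every $k<\theta K-1$, every $x\in\operatorname{span}(v_1,\dots,v_k)$ satisfies $\eta_{A,b}(x)>\varepsilon$.*

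*Proof.* 1. Take $k=\lceil2K\rceil-1$. At most $n$ products are performed, so $\sum_j\|E_j\|\le\delta$. Theorem 1 gives $\|\tilde r_k\|\le3\delta$. By (2.2), $\|b-Ax_k\|\le3\delta+\delta\|x_k\|$, which proves the claim.

2. We have $\theta<1$. We may assume that $\theta K>1$, and then $\varepsilon\kappa\le1/2$. The subspaces are nested, so it suffices to treat the largest $k$ with $k+1<\theta K$. Realize the run as exact GMRES for $B=A+\delta G$. On the event of Theorem 2,

$$
\rho_k(B,b)>\frac\alpha\Gamma\,\delta^\theta=16\kappa\varepsilon,\qquad\|B-A\|\le4\sqrt n\,\delta . \tag{2.14}
$$

Suppose that some $x$ in the subspace has $\eta_{A,b}(x)\le\varepsilon$. Then

$$
\|x\|\le\kappa\|Ax\|\le\kappa+\tfrac12(\|x\|+1),
$$

so $\|x\|\le3\kappa$. Consequently,

$$
\rho_k(B,b)\le\|b-Bx\|\le\varepsilon(\|x\|+1)+4\sqrt n\,\delta\,\|x\|\le16\kappa\varepsilon,
$$

which contradicts (2.14). $\square$

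For $\varepsilon=3\sqrt n\,\delta$ we have

$$
1-\theta=\frac{\log\big(768\,n^2\kappa\sqrt{\log(2\kappa)}/\alpha\big)}{\log(1/\delta)} .
$$

More generally, $1-\theta=O(\log(2n\kappa/\alpha)/L)$ whenever $\varepsilon/\delta$ is bounded by a fixed polynomial in $n$ and $\kappa$. So the lower bound also applies to targets well above the attainable accuracy.

*Remark 1.* Both parts of Theorem 3 can be applied to a single run. Put $\delta_j=\delta\,(4n^{3/2})^{-j}$, $L_j=\log(1/\delta_j)$, and $K_j=K(A,\delta_j)$. On the event $\|G\|\le4\sqrt n$, Gaussian errors of level $\delta_{j+1}$ have norm at most $\delta_j/n$. With the probability stated in the theorem, the number of steps needed for backward error $3\delta_j$ therefore lies between $\theta K_{j+1}-1$ and $2K_j$. Here $\theta$ is computed from the level $\delta_{j+1}$ and the target $3\delta_j$.

These two values of $K$ are usually close. The function $u_{A,\delta}$ increases with $\delta$, and by (2.6) its value at the origin changes by at most $1/128$. The two parts of Lemma 1 thus give

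$$
K_{j+1}\le K_j\,\frac{L_{j+1}+1/128}{L_j}.
$$

Over the range $0\le j<J=\lfloor L/\log(4n^{3/2})\rfloor$, the increases of $\log K_j$ therefore sum to at most $1$. Since $1/2\le K_j\le n$, the decreases sum to at most $1+\log(2n)$. If $\log^2(2n)=o(L)$, it follows that $K_j\le(1+o(1))K_{j+1}$ for all but $o(J)$ of these indices.

### 2.4. Examples

The first two examples show that the constants 1 and 2 in Theorem 3 cannot be improved. The third shows that the smallest singular value of $A-zI$ alone cannot give a result of this kind.

*Example 1.* Fix a nonsingular matrix $A$ of norm one with distinct eigenvalues, and let $\delta\to0$. The $n-1$ largest singular values of $A-zI$ are bounded away from zero uniformly in $z$. Hence $u(0)-\min u\le L+O(1)$, and (2.7) gives $K\to n$. GMRES never takes more than $n$ steps, so the limiting constant 1 in the lower bound is optimal.

*Example 2.* Fix $s\ge1$, and let $n=2s+1$ and $r=\delta^{1/(s+1)}\le1/2$. Let $Z$ be the weighted shift defined by $Ze_j=w_je_{j+1}$ for $j<n$ and $Ze_n=0$, where $w_j=1/2$ for $j\le s$ and $w_j=r$ for $j>s$. Put $A=c(I-Z)$ with $c=1/\|I-Z\|$. We may take $\kappa=3$.

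We have $\|Z^j\|\le r^{j-s}$ for all $j$, so $\|(\zeta I-Z)^{-1}\|\le n/\delta$ for $|\zeta|\ge r$. Thus (2.8) applies to the disk $|z-c|\le cr$, with a constant $C$ independent of $\delta$. It gives $K\le s+1+o(1)$ as $\delta\to0$.

On the other hand, put $a_j=w_1\cdots w_j$ and $a_0=1$. Writing residual polynomials in powers of $Z$, we find

$$
\rho_{2s}(A,e_1)=\Big(\sum_{j=0}^{2s}a_j^{-2}\Big)^{-1/2}\ge n^{-1/2}\,2^{-s}\,\delta^{s/(s+1)} .
$$

For small $\delta$, even exact GMRES therefore needs $2s+1$ steps to reach backward error $3\delta$. The ratio $(2s+1)/(s+1)$ tends to 2.

*Example 3.* Let $D$ be the diagonal matrix whose $2M$ entries are the $M$th roots of unity and their halves. Let $n=2M^2$, and put

$$
A_1=D\oplus I_{n-2M},\qquad A_2=D\otimes I_M .
$$

These matrices are normal and have condition number 2. They have the same spectrum, field of values, and pseudospectra, and exact GMRES terminates on each within $2M$ steps. Take a random right-hand side, Gaussian errors of level $\delta=n^{-10}$, and the target $3\delta'$, where $\delta'=4n^{3/2}\delta$. Let $M$ be large.

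By (2.8), $K(I,\delta')\le2$. Lemma 2(2) then gives $K(A_1,\delta')\le12M$. As in Remark 1, with high probability $O(\sqrt n)$ steps suffice for $A_1$.

For $A_2$ and $r\in\{1/2,1\}$, define

$$
F_r(z)=\sum_{\lambda^M=r^M}\tfrac12\log\frac{|z-\lambda|^2+\delta^2}{r^2}.
$$

Up to an additive constant, $u=M(F_{1/2}+F_1)$. Clearly $F_r(z)\ge\log|1-(z/r)^M|$. We also have $F_r\ge-L$. Indeed, Lagrange interpolation of the constant 1 shows that for each $\zeta$ some $M$th root of unity $\xi$ satisfies $|(\zeta^M-1)/(\zeta-\xi)|\ge1$.

Put $U=F_{1/2}+\gamma F_1$ with $\gamma=M/(3L)$. Then $U(0)=o(1)$, and

$$
U\ge-L+\gamma\log\big(1-(3/4)^M\big)\ \text{ for }|z|\le\tfrac34,\qquad U\ge\log\big((3/2)^M-1\big)-\tfrac M3\ge0\ \text{ for }|z|\ge\tfrac34 .
$$

Therefore $\varphi=u-U+\min U$ belongs to $\mathcal F_{M(1+\gamma)}$ and has $d(\varphi)\le2L$. Lemma 1(1) gives $K(A_2,\delta)\ge M^2/(6L)$. For fixed $\alpha$ we have $\theta\to7/10$ in (2.13). So with probability at least $1-\alpha-e^{-n}$, the matrix $A_2$ requires at least a constant times $n/\log n$ steps.

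## 3. GMRES with relaxed products

We now let the errors grow as the residual decreases. Let $\|A\|=1$ and $\kappa=\|A^{-1}\|$. Choose $0<\tau<1$ and $0<\omega\le1/(8\sqrt n\,\kappa)$. The strategy is

$$
\|E_k\|\le\frac\omega n\,\frac\tau{\|\tilde r_{k-1}\|},\qquad\text{stop as soon as }\|\tilde r_k\|\le\tau . \tag{3.1}
$$

This is the strategy of [17, Theorem 2] with $c=\omega\kappa$, $\varepsilon_c=\tau$, and $\varepsilon_g=c\tau/(1-c)$. By that theorem it stops within $n$ steps, with $\eta_b\le8\tau/7$.

Let $N(\tau,\omega)$ be the largest number of steps over all complex unit right-hand sides and all complex errors allowed by (3.1). The next theorem bounds $N$ by the values of $K$ at the accuracy levels through which the strategy passes.

**Theorem 4 (iteration count of relaxed GMRES).** *Let $A$, $\tau$, and $\omega$ be as above, with $n\ge2$. Put*

$$
m=\Big\lceil\log_2\frac{\log(\tau\omega)}{\log\omega}\Big\rceil,\qquad\Lambda=24\,n^{3/2}\kappa\,\Gamma .
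$$

*Then*

$$
N(\tau,\omega)\le3\sum_{i=0}^{m-1}K\big(A,\omega^{2^i}\big). \tag{3.2}
$$

*For every $\delta$ with $\tau\omega\le\delta\le\omega/\Lambda$, we also have*

$$
N(\tau,\omega)\ge\frac{\log\big(\omega/(\Lambda\delta)\big)}{4\log(1/\delta)}\,K(A,\delta)-1 . \tag{3.3}
$$

*In particular, if $\tau\omega\le(\omega/\Lambda)^2$, then*

$$
\frac18\sup_{\tau\omega\le\delta\le(\omega/\Lambda)^2}K(A,\delta)-1\ \le\ N(\tau,\omega)\ \le\ 3m\sup_{\tau\omega\le\delta\le\omega}K(A,\delta). \tag{3.4}
$$

*Proof.* For the upper bound, put $\delta_i=\omega^{2^i}$ and $t_i=\tau\omega/\delta_i$. Then $t_0=\tau$, $t_m\ge1$, and $t_i=\delta_it_{i+1}$. Let $k_i$ be the first step at which the computed residual norm is at most $t_i$. Thus $k_m=0$, and the run stops at step $k_0$.

Fix $i<m$ with $k_i>k_{i+1}$. For $j\le k_i$, (3.1) gives $\|E_j\|\le\delta_i/n$. Up to step $k_i$, the run is therefore exact GMRES for a matrix $B$ with $\|B-A\|_*\le\delta_i$. Apply Theorem 1 to $B$ and to the normalized residual at step $k_{i+1}$, and multiply the two residual polynomials. With $l=\lceil3K(A,\delta_i)\rceil-1$, this yields

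$$
\rho_{k_{i+1}+l}(B,b)\le3\delta_i^2\,t_{i+1}\le t_i .
$$

Hence $k_i-k_{i+1}\le3K(A,\delta_i)$, and summation gives (3.2).

For the lower bound we choose $b$ close to an eigenvector. The first step then reduces the residual enough to permit errors of level $\delta$. After a unitary change of basis,

$$
A=\begin{pmatrix}\lambda&h^*\\0&A'\end{pmatrix},\qquad\frac1\kappa\le|\lambda|\le1,\qquad\|h\|\le1 .
$$

The matrix $A'$ satisfies (2.5) in dimension $n-1$. Write $u'=u_{A',\delta}$ and $K'=K(A',\delta)$.

We first show that $K\le4K'$. Fischer's determinant inequality, followed by the formula for a rank-one update of a determinant, gives

$$
e^{u(z)}\le(|z|+2)(1+\delta^{-2})^{1/2}e^{u'(z)} .
$$

Moreover, $|z|+2\le(4/\delta)\max(|z|-1,\delta)\le(4/\delta)\,e^{u'(z)/(n-1)}$. From these estimates, together with (2.6) and $u'(0)\le(n-1)\delta^2/2$, we obtain

$$
u\le\frac n{n-1}\,u'+\log\frac5{\delta^2},\qquad\frac n{n-1}\,u'(0)-u(0)\le\log\kappa+\frac1{64}.
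$$

For $t<K$, take $\varphi$ from Lemma 1(2). The function $\frac{n-1}n\big(\varphi-\log(5/\delta^2)\big)$ belongs to the class $\mathcal F_{t(n-1)/n}$ of $A'$. Its value of $d$ is at most

$$
\frac{n-1}n\Big(3L+\log(5\kappa)+\frac1{64}\Big)\le\frac{n-1}n\,4L .
$$

Lemma 1(1) gives $t\le4K'$, as required.

Now put $\theta'=\log(\omega/(\Lambda\delta))/L$, which lies in $[0,1)$, and let $k\ge0$ satisfy $k+1<\theta'K'$. Apply Theorem 2 to $A'$ with $\alpha=1/2$. Its event has positive probability. So there are a matrix $B'$ and a unit vector $b'$ such that

$$
\|B'-A'\|\le4\sqrt n\,\delta,\qquad\rho_k(B',b')>\frac{\delta^{\theta'}}{2\Gamma}=\frac{\Lambda\delta}{2\Gamma\omega}.
$$

Define

$$
\beta=\frac{\omega\tau}{12\,n^{3/2}\kappa\delta}\le1,\qquad B=\begin{pmatrix}\lambda&h^*\\0&B'\end{pmatrix},\qquad b=\begin{pmatrix}\sqrt{1-\beta^2}\\\beta b'\end{pmatrix},
$$

and use the errors $E_j=(B-A)v_jv_j^*$.

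These errors obey (3.1). At the first step, $\|E_1\|\le4\sqrt n\,\delta\beta\le\omega\tau/n$. For $j\ge2$ we have $\|\tilde r_{j-1}\|\le\|(I-B/\lambda)b\|\le3\kappa\beta$, so (3.1) permits errors of norm $4\sqrt n\,\delta$.

The last $n-1$ components of $p(B)b$ are $\beta\,p(B')b'$. Hence $\rho_k(B,b)\ge\beta\,\rho_k(B',b')>\tau$, and the run has not stopped at step $k$. It follows that $N\ge\theta'K'-1$, which proves (3.3).

Finally, $\theta'\ge1/2$ when $\delta\le(\omega/\Lambda)^2$, and all the levels in (3.2) lie in $[\tau\omega,\omega]$. This gives (3.4). $\square$

*Remark 2.* The two sides of (3.4) are less close than those of Theorem 3. They differ by a factor of order $m$, which grows like $\log\log(1/\tau)$, and the two ranges of $\delta$ have different upper ends. Subject to these losses, the worst-case length of a relaxed run is set by the accuracy level at which $K$ is largest. That level need not be the initial one.

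## 4. Some remarks on restarted and other methods

One might hope to avoid a delay such as that of Example 3 by restarting, by recomputing residuals, or by nesting one solver inside another. For deterministic methods that use only products with the matrix, the possible gain is limited. The proof combines Theorem 3 with the resisting oracle argument of Nemirovsky and Yudin [21] and Chou [7].

**Theorem 5 (lower bound for deterministic methods).** *Assume (2.5) with $\|A\|=1$. Let $\varepsilon\ge\sqrt n\,\delta$, and define $\theta$ by (2.13) with $\alpha=1/2$. Consider a deterministic algorithm that knows $A$ and $b$ but not the unitary matrix $U$. It adaptively chooses $k$ vectors $z_j$, receives $(UAU^*+E_j)z_j$, and returns a vector $x$. Suppose that $\eta_{UAU^*,b}(x)\le\varepsilon$ for all $U$, all unit vectors $b$, and all complex errors with $\|E_j\|\le4\sqrt n\,\delta$. Then*

$$
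k\ge\frac{\theta K(A,\delta)-3}2 .
$$

*Proof.* Suppose that $2k+3<\theta K$. The proof of Theorem 3(2) provides $B$ and $b$ with $\|B-A\|\le4\sqrt n\,\delta$ and $\rho_{2k+2}(B,b)>0$. It also shows that every vector in the span of the first $2k+2$ Arnoldi vectors $v_i$ of the pair $(B,b)$ has $\eta_{A,b}>\varepsilon$. Write the Arnoldi relations as $BV_i=V_{i+1}\bar H_i$.

We construct orthonormal vectors $w_1=b,w_2,\dots$ while answering the queries, and we write $W_i=[w_1,\dots,w_i]$. Before query $j$, the vectors $w_1,\dots,w_{2j-1}$ have been chosen. Choose $w_{2j}$ so that $z_j=W_{2j}c$ for some vector $c$. Choose any further orthonormal vector $w_{2j+1}$, and answer $W_{2j+1}\bar H_{2j}c$. At the end, choose $w_{2k+2}$ so that the output $x$ lies in the range of $W_{2k+2}$. All these choices are possible because $2k+3<K\le n$.

Let $U$ be a unitary matrix with $Uv_i=w_i$ for $i\le2k+2$. Every answer equals $UBU^*z_j$, so it is a permitted inexact product. We have $Ub=b$, and $U^*x$ lies in the span of $v_1,\dots,v_{2k+2}$. Therefore $\eta_{UAU^*,b}(x)=\eta_{A,b}(U^*x)>\varepsilon$, a contradiction. $\square$

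The number $K$ is invariant under unitary similarity, so Theorem 3(1) applies to all the matrices $UAU^*$. When $\theta$ is close to one, the deterministic complexity of this similarity class is thus bounded below by about $K/2$ and above by $2K$. As before, the two bounds refer to tolerances that differ by a factor of order $n^{3/2}$.

## 5. Conclusion

For any nonsingular matrix and sufficiently small errors, the number $K(A,\delta)$ bounds the iteration count of inexact GMRES from both sides. The bounds differ asymptotically by a factor of two, at tolerances that differ by a polynomial in $n$. In this sense a random right-hand side with Gaussian errors is nearly a worst case. The same number bounds the worst-case length of relaxed GMRES, and it gives a lower bound for every deterministic method based only on inexact products.

The results have limits. The lower bounds use complex errors even when $A$ is real, and they are informative only when $1/\delta$ exceeds a polynomial in $n$ and $\kappa$. They do not describe special right-hand sides, such as that of the GRCAR experiment in [17], for which convergence can be faster. Any admissible set gives an upper bound on $K$, but we have not given an inexpensive way to evaluate $K$ itself. It also remains open whether Theorem 5 holds for randomized algorithms and whether the gap in (3.4) can be closed.
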